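# Generating Fair Clusters from Demonstrations without a Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering demonstration shows how an expert groups a few random nodes, without saying which clusters the groups belong to. Demonstrations were introduced to identify a fairness constraint, which is then passed to a clustering algorithm. We ask whether they can also do the work of that algorithm, and show that they can, with no assumption on the geometry of the data. Given demonstrations of size $s$, where $2\le s\le k$, a polynomial-time algorithm finds at most $k$ clusters whose radius is no larger than the expert's, under group fairness, interpretability, or both. It leaves out an $\epsilon$ fraction of the $n$ nodes and relaxes the thresholds by $\epsilon$. It also matches the expert's $k$-median or $k$-means cost within $1+\epsilon$. For constant $\epsilon$ and clusters of size $O(n/k)$, it uses $O((k/s)^2\log n)$ demonstrations, which is optimal under Gap-ETH. If equal representation is added to our class of constraints, the problem is NP-hard even with $n^{1/3}$ demonstrations.

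## 1 Introduction

Fair clustering poses two difficulties: a designer must state the right constraint, and an algorithm must optimize under it. Galhotra, Saisubramanian and Zilberstein (2021) address the first with *demonstrations*, which are small random samples grouped by an expert. They infer the constraint from the samples and call an existing solver. For constraints that have no solver, such as fairness combined with interpretability, they give a greedy method. Its guarantee assumes a *margin*: each node is closer to every node of its own cluster than to any other node.

Fairness often destroys this margin. Suppose the red nodes live in the west of a city and the blue nodes in the east. A balanced clustering must then join distant nodes and separate neighbors. Without a margin, distances no longer tell us which groups in different demonstrations belong together. Overlaps do not help either, since $o(\sqrt n)$ demonstrations of constant size are likely to be disjoint. *Can such unconnected demonstrations replace the solver on arbitrary data?*

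We show that they can, even when each demonstration is a single pair. Our algorithm does not try to recover the expert's clusters. It learns a space of functions of dimension at most $k$, and finds a fractional clustering near that space with no limit on the number of centers. The low dimension then lets us reduce the number of centers to $k$.

We make three contributions: (1) a polynomial-time algorithm that matches the expert's objective under a broad class of fairness and interpretability constraints (Theorem 1); (2) a matching lower bound on the number of demonstrations (Theorem 2); and (3) a proof that the guarantee fails when equal representation is added to this class (Theorem 3).

## 2 Background and Related Work

**Center-based clustering.** Given that $k$ sets cover a universe, it is NP-hard to cover a $1-1/e+\epsilon$ fraction of it with $k$ sets (Feige 1998). Treat the sets as candidate centers, at distance 1 from their elements and 3 from the others. Without supervision, it is then hard to cover almost all nodes within less than three times the optimal radius. The same instances give hardness factors $1+2/e$ for $k$-median and $1+8/e$ for $k$-means (see Manurangsi 2020). Theorem 1 bypasses all three barriers.

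**Fair and interpretable clustering.** Group fairness originates with Chierichetti et al. (2017), and we use the linear formulation of Bera et al. (2019). Recent work includes a $(3+\epsilon)$-approximation for fair $k$-means (Cheng et al. 2026) and fair $k$-center with outliers (Arutyunova et al. 2026). Interpretability as homogeneity is due to Saisubramanian, Galhotra and Zilberstein (2020).

**Clustering with an oracle.** The closest results let the algorithm choose same-cluster queries. Ashtiani, Kushagra and Ben-David (2016) recover the clusters under a margin. Ailon et al. (2018) obtain a $(1+\epsilon)$-approximation for Euclidean $k$-means without a margin, using $O(k^9/\epsilon^4)$ queries. They show that $k/\mathrm{polylog}\,k$ queries are needed under ETH. Gamlath, Huang and Svensson (2018) also treat finite metrics and recover most labels.

These algorithms need no outliers, but they rely on labeling nodes by comparison with stored representatives. Demonstrations do not allow this. We know of no earlier guarantee that matches an expert in polynomial time from passive pairs on arbitrary data, even without constraints.

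**Techniques.** The low rank of pair statistics is familiar from grouped samples (Rabani, Schulman and Swamy 2014; Vandermeulen and Scott 2019) and contrastive learning (HaoChen et al. 2021). Our new step is to use this rank in place of the budget on centers. We borrow the energy increment of Frieze and Kannan (1999), the reweighting of Clarkson (1995), and a rounding walk in the style of Bansal (2019).

Theorem 2 combines enumeration of the oracle's answers, as in the query lower bounds above, with a standard grouping reduction (compare Manurangsi 2020). Theorem 3 uses moment matching, as do lower bounds for grouped samples.

## 3 Problem Formulation

**Problem statement.** We are given $n$ nodes $V$, a finite set $X$ of candidate centers (usually $X=V$), and distances $d$. The *radius* of a clustering is the largest distance from a node to its cluster's center. Its *cost* is the sum of these distances, or of their squares. A center need not belong to its cluster, and clusters may share a center.

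An expert holds a partition $C_1,\dots,C_k$ of $V$ with radius at most $r$ and cost at most $\Gamma$. Either bound may be infinite, and the expert need not be optimal. We know a number $b\le k$ with $|C_i|\le bn/k$ for all $i$. The choice $b=k$ is always valid.

**Definition 1.** A *demonstration* of size $s$ is a list of $s$ nodes together with the partition that the expert induces on it. We write $x\sim y$ if $x$ and $y$ share a cluster. A *globally informative* demonstration also gives the index of each node's cluster.

**Assumption 1.** All sampled nodes are independent and uniform in $V$, and $2\le s\le k$.

Such a list can be simulated from a uniformly random $s$-subset. Our algorithm does not use globally informative demonstrations.

### Fairness and Interpretability Constraints

**Definition 2.** A *proportional constraint* $\omega$ is a list of $\ell$ alternatives. Each alternative is a list of at most $q$ tests $a:V\to[-1,1]$, where $q\ge1$. A cluster *satisfies* $\omega$ if, for some alternative, every test has average at least $0$ on the cluster. It *$\epsilon$-satisfies* $\omega$ if these averages are at least $-\epsilon$.

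| Constraint | Alternatives | Tests |
|---|---|---|
| Group fairness $\omega_{GF}$ | one | $\mathbf 1_g-\alpha$ and $\beta-\mathbf 1_g$ for each group $g$ |
| Interpretability $\omega_{IC}$ | one per value $v$ of a feature $f$ | $\mathbf 1_{f=v}-\beta$ |
| Both | one per value $v$ | the tests of both rows |

The third constraint of Galhotra et al. is *equal representation*, $\omega_{EQ}$. It asks all clusters to hold nearly the same number of nodes with a given feature value. It compares counts across clusters, so it is not proportional.

**Definition 3.** An *$\epsilon$-solution* consists of at most $k$ disjoint clusters with centers. They cover at least $(1-\epsilon)n$ nodes, have radius at most $r$ and cost at most $(1+\epsilon)\Gamma$, and each $\epsilon$-satisfies $\omega$.

We first take $\omega$, $r$ and $\Gamma$ as given. Corollary 1 treats unknown objective values and thresholds.

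## 4 Solution Approach

### Naive algorithm

With globally informative demonstrations, one can collect the sampled nodes of each cluster and fit a center to them. With ordinary demonstrations, these collections cannot in general be formed. The next example shows what can be learned instead.

**Example 1.** Suppose the nodes occupy a moderate number of sites, and the expert divides each site among the clusters at random. Let $\pi_i(x)$ be the fraction of site $x$ in $C_i$. Pairs reveal the matrix $\sum_i\pi_i\pi_i^\top$. This need not determine the $\pi_i$, but it determines their span $L$.

By linear programming, write the all-ones vector as a sum of nonnegative vectors in $L$, each fair and supported in a ball of radius $r$. Since $\dim L\le k$, Carathéodory's theorem lets us rescale these vectors so that at most $k$ remain. Rescaling preserves both support and fairness.

On general data no site repeats, so the algorithm must construct a suitable $L$ adaptively.

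### Proposed Algorithm

For functions on $V$, let $\langle f,g\rangle=\frac1n\sum_x f(x)g(x)$, with norm $\|f\|$, and let $\|f\|_1=\frac1n\sum_x|f(x)|$. We write $|\cdot|$ for the Euclidean norm of a coordinate vector and $\Pi_H$ for orthogonal projection onto $H$. The orthogonal complement of $L$ in $G$ is $G\ominus L$.

A *column* is a pair consisting of a center and an alternative. Let $J$ be the set of columns, so $|J|=\ell|X|$; we may assume $|J|\ge2$. Let $\mathcal U$ be the polytope of families $(u_j)_{j\in J}$ of nonnegative functions such that:

- $\sum_j u_j=\mathbf 1$;
- $u_j$ vanishes at distance more than $r$ from the center of $j$;
- $\langle a,u_j\rangle\ge0$ for every test $a$ of $j$;
- assigning a fraction $u_j(x)$ of each node $x$ to the center of $j$ costs at most $\Gamma$ in total.

The polytope does not limit the number of nonzero columns. For a subspace $L$, define
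$$\rho_L(u)=\sum_j\|u_j-\Pi_Lu_j\|.$$
For $0<\epsilon<1$, set $\eta=\epsilon^3/20$, $\delta=1/\lceil200/\eta^2\rceil$, $T=\delta^{-2}$ and $D=k\delta^{-5}$.

**Algorithm 1.**

1. Set $G_1=\mathrm{span}(\mathbf 1)$.
2. For $t=1,\dots,T$:
   - Set $L_t=\mathrm{Compress}(G_t)$, a subspace of $G_t$ of dimension at most $k$.
   - Find $u^t\in\mathcal U$ and functions $h_j\perp L_t$ with $\|h_j\|\le1$ such that
$$\rho_{L_t}(u^t)\le\delta+\min_{u\in\mathcal U}\sum_j\langle h_j,u_j\rangle.\tag{1}$$
   - Set $g_j=h_j-\Pi_{G_t}h_j$, $H_t=\mathrm{Absorb}((g_j)_j)$ and $G_{t+1}=G_t\oplus H_t$.
3. Choose the $t$ that minimizes $\rho_{L_t}(u^t)$.
4. Apply Sparsify and then Assign to $u^t$, independently $\lceil12/\epsilon\rceil$ times. Return any $\epsilon$-solution found.

The *first phase* (steps 1–2) learns the subspace. When no fractional clustering is near $L_t$, the functions $h_j$ certify this and show where $G_t$ should grow. The *second phase* (steps 3–4) rounds. The four subroutines are specified in Lemmas 2, 3, 5 and 6. Only Compress and Absorb read demonstrations, and they always read fresh ones.

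**Complexity.** The quantity $\rho_L(u)$ is the maximum of $\sum_j\langle h_j,u_j\rangle$ over $h_j\perp L$ with $\|h_j\|\le 1$. So (1) asks for an approximate saddle point of a bilinear game. Run projected gradient ascent on $h$ against best responses $u$, found by linear programming. After $O(|J|/\delta^2)$ steps, the averaged iterates satisfy (1), by the regret bound of Zinkevich (2003). The other steps use sampling and linear algebra, which we treat as exact. The running time is polynomial in the input size and $1/\epsilon$.

## 5 Theoretical Analysis

Let $e_i$ be the indicator of $C_i$ and let $p_i=\|e_i\|^2=|C_i|/n$. Define
$$Q(g)=\sum_i\langle g,e_i\rangle^2,\qquad \Psi(H)=\sum_i\|\Pi_He_i\|^2.$$
The function $\Psi$ is additive over orthogonal subspaces and is at most 1. We first determine what demonstrations can estimate, then analyze the two phases, and finally prove the lower bounds.

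**Lemma 1.** *Fix $\phi:V\to\mathbb R^{m}$. Put $v_i=\mathbb E_x[e_i\phi]$, $m_i=\mathbb E_x[e_i|\phi|^2]$ and $M=\sum_iv_iv_i^\top$. Let $\hat M$ be the average of $\mathbf 1[x\sim y]\,\phi(x)\phi(y)^\top$ over the ordered pairs of distinct positions within each of $N$ demonstrations. Then $\mathbb E\hat M=M$ and*
$$\mathbb E\|\hat M-M\|_F^2\le\frac4N\Big(\frac1s\sum_im_i|v_i|^2+\frac1{s^2}\sum_im_i^2\Big).$$
*In particular, if $\|g\|\le1$, then $Q(g)$ has an unbiased estimate with variance at most $\frac4N(Q(g)/s+1/s^2)$.*

*Proof.* Unbiasedness follows from $\mathbf 1[x\sim y]=\sum_ie_i(x)e_i(y)$. Let $\psi(x,y)$ be the symmetric part of the summand. Terms on disjoint pairs of positions are independent, so the variance for one demonstration is
$$\frac{4(s-2)}{s(s-1)}\zeta_1+\frac2{s(s-1)}\zeta_2,$$
where $\zeta_1$ and $\zeta_2$ are the variances of $\mathbb E_y\psi(x,y)$ and $\psi(x,y)$. For $x\in C_i$, the first of these is the symmetric part of $\phi(x)v_i^\top$. Hence $\zeta_1\le\sum_im_i|v_i|^2$, and similarly $\zeta_2\le\sum_im_i^2$. For the last claim, take $\phi=g$ and use $\sum_im_i\le1$. ∎

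**Lemma 2 (Compress).** *Let $\mathbf 1\in G$ and $\dim G\le D+1$. From $N_1=\lceil16bD^2/(s^2\delta^6)\rceil$ demonstrations, we can find $L$ with $\mathbf 1\in L\subseteq G$, $\dim L\le k$ and $\mathbb E\,\Psi(G\ominus L)\le6\delta^2$.*

*Proof.* If $\dim G\le k$, return $G$. Otherwise, let the coordinates of $\phi$ be an orthonormal basis of $G\ominus\mathrm{span}(\mathbf 1)$. The set $Z=\{x:|\phi(x)|^2>D/\delta^2\}$ holds at most a $\delta^2$ fraction of the nodes.

Form the estimate $\hat M$ of Lemma 1 for $\phi'=\phi\mathbf 1_{V\setminus Z}$. Let $P$ project onto its top $k-1$ eigenvectors. Return the span $L$ of $\mathbf 1$ and the corresponding functions.

Put $v_i=\mathbb E_x[e_i\phi]$, $v_i'=\mathbb E_x[e_i\phi']$ and $M=\sum_iv_i'v_i'^\top$. Bessel's inequality gives
$$\sum_i|v_i-v_i'|^2\le\delta^2,\qquad |v_i'|^2\le p_i\le b/k.$$
For $\phi'$ we have $\sum_im_i\le D$ and $m_i\le bD/(k\delta^2)$. Since $s\le D$, Lemma 1 yields
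$$\mathbb E\|\hat M-M\|_F^2\le\frac{8bD^2}{N_1k\delta^2s^2}\le\frac{\delta^4}{2k}.$$

The $v_i$ sum to zero, so some orthogonal projection $P^*$ of rank $k-1$ fixes them all. Then $\mathrm{tr}((I-P^*)M)\le\delta^2$. The choice of $P$ gives $\mathrm{tr}((P^*-P)\hat M)\le0$. Therefore
$$\mathrm{tr}((I-P)M)\le\delta^2+\mathrm{tr}\big((P^*-P)(M-\hat M)\big)\le\delta^2+\sqrt{2k}\,\|M-\hat M\|_F,$$
which has expectation at most $2\delta^2$. Finally,
$$\Psi(G\ominus L)=\sum_i|(I-P)v_i|^2\le2\delta^2+2\,\mathrm{tr}((I-P)M).\qquad∎$$

**Lemma 3 (Absorb).** *Let $\|g_j\|\le1$ for all $j\in J$. From $O(\delta^{-6}(k/s)^2\log|J|)$ demonstrations, we can find $H\subseteq\mathrm{span}\{g_j\}$ with $\dim H\le k/\delta^3$ such that, for every fixed $j$,*
$$\Pr\big[Q(g_j-\Pi_Hg_j)\ge\delta^2/k\big]\le12\delta.$$

*Proof.* Put $\xi=\delta^2/k$. Give every column weight 1 and run $R=\lceil\delta^{-1}\ln|J|\rceil$ rounds. In each round, let $y_j$ be the weights normalized to sum to 1, and do the following.

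- Form the operator $Af=\sum_jy_j\langle f,g_j\rangle g_j$. Let $H$ be spanned by its eigenvectors with eigenvalue above $\delta\xi$. Since $\mathrm{tr}A\le1$, we have $\dim H\le k/\delta^3$.
- Estimate every $Q_j=Q(g_j-\Pi_Hg_j)$ from one common batch of $\lceil128k^2/(s^2\delta^5)\rceil$ demonstrations.
- Double the weight of each column whose estimate is at least $\xi/2$.

Return the $H$ of a uniformly random round.

Condition on the earlier rounds. By Lemma 1 and $s\xi\le1$, each estimate has variance at most $\frac\delta{32}(\xi Q_j+\xi^2)$. By Chebyshev's inequality, column $j$ is doubled with probability at least $3/4$ if $Q_j\ge\xi$, and at most $\delta$ if $Q_j\le\xi/4$. In every case, the probability is at most $\delta+4Q_j/\xi$. Moreover,
$$\sum_jy_jQ_j=\sum_i\big\langle(I-\Pi_H)e_i,\,A(I-\Pi_H)e_i\big\rangle\le\delta\xi.$$
So in expectation at most a $5\delta$ fraction of the weight is doubled. The final total weight $W$ thus satisfies
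$$\mathbb E\ln W\le\ln|J|+5\delta R\le6\delta R.$$

Let $R_j$ count the rounds with $Q_j\ge\xi$. The weight of column $j$ alone gives $\mathbb E\ln W\ge\frac34(\ln2)\,\mathbb ER_j\ge\frac12\mathbb ER_j$. Hence $\mathbb ER_j\le12\delta R$. ∎

**Lemma 4.** *The first phase satisfies $\mathbb E\min_t\rho_{L_t}(u^t)\le18\delta\sqrt k$.*

*Proof.* Each $H_t$ is orthogonal to $G_t$, and $\dim G_t\le1+Tk/\delta^3=D+1$. So Lemma 2 applies in every round.

Let $j_i$ be a column formed by the center of $C_i$ and an alternative that $C_i$ satisfies. The family $u_j^*=\sum_{i:j_i=j}e_i$ lies in $\mathcal U$. By (1),
$$\rho_{L_t}(u^t)\le\delta+\sum_i\langle h_{j_i},e_i\rangle.$$
Since $h_j\perp L_t$, we can write
$$h_j=\Pi_{G_t\ominus L_t}h_j+\Pi_{H_t}g_j+(g_j-\Pi_{H_t}g_j).$$
We bound the contribution of each part to the sum.

The first contributes at most $\sum_i\|\Pi_{G_t\ominus L_t}e_i\|\le\sqrt{k\Psi(G_t\ominus L_t)}$. By Lemma 2, its expectation is at most $\sqrt6\,\delta\sqrt k$.

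The second contributes at most $\sqrt{k\Psi(H_t)}$. Since $\sum_t\Psi(H_t)\le1$, its average over $t$ is at most $\sqrt{k/T}=\delta\sqrt k$.

In the third, term $i$ is always at most $\sqrt{p_i}$. By Lemma 3, it exceeds $\delta/\sqrt k$ with probability at most $12\delta$. The expected total is at most $\delta\sqrt k+12\delta\sum_i\sqrt{p_i}\le13\delta\sqrt k$.

Average over $t$ and use $1+\sqrt6+1+13<18$. ∎

A direct use of Carathéodory's theorem could leave an error as large as $\rho_L(u)$, which here grows like $\sqrt k$. The next lemma makes the errors cancel.

**Lemma 5 (Sparsify).** *Let $\mathbf 1\in L$, $\dim L\le k$, $u\in\mathcal U$ and $\rho_L(u)<\eta^2\sqrt k$. We can sample multipliers $\mu_j\ge0$, at most $k$ of them nonzero, with $\mathbb E\mu_j\le1$ and*
$$\mathbb E\Big\|\sum_j\mu_ju_j-\mathbf 1\Big\|_1\le4\eta.$$

*Proof.* Put $w_j=u_j-\Pi_Lu_j$. Choose $\lambda_j>\|w_j\|$ with $\sum_j\lambda_j=\eta^2\sqrt k$, and let $\tau=\eta/\sqrt k$. We run a random walk on the variables $y_j=\lambda_j\mu_j$, starting from $y=\lambda$. Call $j$ *active* if $0<y_j<\tau$.

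Suppose $\sigma>(1+\eta)k$ columns are active. Consider the vectors $z$ supported on them with $\sum_jz_j\Pi_Lu_j/\lambda_j=0$. They form a space of dimension at least $\sigma-k$. On this space, the positive semidefinite form $\|\sum_jz_jw_j/\lambda_j\|^2$ has trace at most $\sigma$. So the space contains a vector $z\ne0$ with
$$\Big\|\sum_jz_jw_j/\lambda_j\Big\|^2\le\frac{\sigma}{\sigma-k}|z|^2\le\frac2\eta|z|^2.$$
Move $y$ along $z$ or $-z$ until an active coordinate reaches $0$ or $\tau$, choosing the direction at random so that the step has mean zero. Each step deactivates a column. Stop when at most $(1+\eta)k$ columns are active.

The walk preserves $\sum_j\mu_j\Pi_Lu_j=\mathbf 1$. Since $\sum_jw_j=0$, the error is $\sum_j\mu_ju_j-\mathbf 1=\sum_j(\mu_j-1)w_j$. Only initially active coordinates move, and each satisfies $\mathbb E(y_j-\lambda_j)^2\le\mathbb Ey_j^2\le\tau\lambda_j$. Martingale increments are orthogonal, so
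$$\mathbb E\Big\|\sum_j\mu_ju_j-\mathbf 1\Big\|^2\le\frac2\eta\,\mathbb E|y-\lambda|^2\le\frac2\eta\,\tau\sum_j\lambda_j=2\eta^2.$$

The expected number of columns with $y_j\ge\tau$ is at most $\sum_j\lambda_j/\tau=\eta k$. So the final support size $\sigma'$ satisfies $\mathbb E(\sigma'-k)_+\le2\eta k$.

Because $\mathbf 1\in L$, the masses $\|\mu_ju_j\|_1$ sum to 1. Keep the $k$ largest and set the other multipliers to zero. This removes mass at most $(\sigma'-k)_+/k$. The total expected error is at most $(\sqrt2+2)\eta\le4\eta$. ∎

**Lemma 6 (Assign).** *Suppose $n\ge k^2\ln(2q)/\eta^2$. From the output of Lemma 5, we can sample at most $k$ disjoint clusters of radius at most $r$ that $\epsilon$-satisfy $\omega$. Their expected cost is at most $\Gamma$, and the expected uncovered fraction is at most $5\eta/\epsilon$.*

*Proof.* Put $U=\sum_j\mu_ju_j$ and $u_j'=\mu_ju_j/\max(1,U)$. Independently assign each node $x$ to column $j$ with probability $u_j'(x)$, and leave it out with the remaining probability. The radius bound holds by construction. The cost bound follows from $\mathbb Eu_j'\le u_j$.

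Let $\hat e_j$ be the indicator of cluster $j$, and let $\mathrm{viol}_j=\max_a(-\langle a,\hat e_j\rangle)_+$, with the maximum over the tests of $j$. Since $\langle a,u_j\rangle\ge0$,
$$\mathrm{viol}_j\le\|\mu_ju_j-u_j'\|_1+\max_a|\langle a,\hat e_j-u_j'\rangle|.$$
The first terms sum to $\|(U-1)_+\|_1$. Given $\mu$, Hoeffding's lemma bounds the expectation of each second term by $\sqrt{\ln(2q)/(2n)}\le\eta/k$. At most $k$ of these terms are nonzero.

Discard every cluster with $\mathrm{viol}_j>\epsilon\|\hat e_j\|_1$. The others $\epsilon$-satisfy $\omega$. Given $\mu$, the expected uncovered fraction is at most
$$\|(1-U)_+\|_1+\frac{\|(U-1)_+\|_1+\eta}{\epsilon}\le\frac{\|U-\mathbf 1\|_1+\eta}{\epsilon}.$$
Now apply Lemma 5. ∎

**Theorem 1.** *Suppose the expert's clusters satisfy a proportional constraint $\omega$, and $n\ge400k^2\epsilon^{-6}\ln(2q)$. Algorithm 1 runs in polynomial time, reads*
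$$O\Big(\epsilon^{-O(1)}\,(k/s)^2\,\big(b+\log(\ell|X|)\big)\Big)$$
*demonstrations, and returns an $\epsilon$-solution with probability at least $4/5$.*

*Proof.* By Lemmas 2 and 3, the number of demonstrations is $O\big((k/s)^2(\delta^{-18}b+\delta^{-8}\log|J|)\big)$. By Lemma 4 and Markov's inequality, the hypothesis of Lemma 5 fails with probability at most $18\delta/\eta^2\le0.09$.

Suppose it holds, and consider one trial of step 4. The uncovered fraction exceeds $\epsilon$ with probability at most $5\eta/\epsilon^2=\epsilon/4$. The cost is at most $(1+\epsilon)\Gamma$ with probability at least $\epsilon/(1+\epsilon)\ge\epsilon/2$. So the trial succeeds with probability at least $\epsilon/4$. All trials fail with probability at most $e^{-3}<0.05$. ∎

**Corollary 1.** *Each of the following holds with the same number of demonstrations and the same success probability.*

1. *For $k$-center, $r$ need not be known: the output has radius at most the expert's.*
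2. *For $k$-median or $k$-means, $\Gamma$ need not be known: the output costs at most $(1+\epsilon)^2$ times the expert's.*
3. *If $r$ and $\Gamma$ are given, one threshold in $\omega_{GF}$ or $\omega_{IC}$ need not be known: the output meets the expert's threshold up to $2\epsilon$.*

*Proof.* Try, respectively, all distances, zero and a geometric grid of costs with ratio $1+\epsilon$, or a grid of thresholds with spacing $\epsilon$. Skip values for which $\mathcal U$ is empty. Use the same demonstrations in every run, and keep the strictest value that yields an $\epsilon$-solution. Outputs can be checked directly, so only one run must succeed: the one with the strictest tried value that the expert satisfies. ∎

**Remark 1.** The exponent of $1/\epsilon$ is large, and we have not optimized it. The dependence on $k$, $s$ and $n$ is optimal for $b=O(\log n)$, as we show next.

We use randomized Gap-ETH in its bounded-occurrence form (see Manurangsi 2020). It asserts that the following holds for some constants $\gamma>0$ and $\Delta$. Consider 3-CNF formulas on $\nu$ variables, each occurring in between 1 and $\Delta$ clauses. No randomized $O(2^{\gamma\nu})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $\gamma$ fraction of the clauses.

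**Theorem 2.** *Under Gap-ETH, there are constants $c,\epsilon_0,k_0>0$ such that the following holds for all fixed $k\ge k_0$ and $2\le s\le k$. No $O(n^{ck})$-time algorithm that reads at most $c(k/s)^2\log_2n$ demonstrations can, with probability $1/2$ on every instance, find $k$ centers at distance less than $2r$ from all but $\epsilon_0n$ nodes. This holds with $X=V$, no constraint, $b=O(1)$ and an optimal expert.*

*Proof.* Take a formula with $m$ clauses, so $\nu/3\le m\le\Delta\nu$. Divide its variables into $k$ blocks of size at most $\lceil\nu/k\rceil$, and put $w=k2^{\lceil\nu/k\rceil}$. Create:

- a *selector* for each assignment to each block;
- $w$ copies of each clause;
- $mw/k$ *anchors* for each block.

A selector is at distance 1 from the copies of the clauses it satisfies, and from the anchors and other selectors of its block. All other distinct nodes are at distance 2. This is a metric with $2mw\le n\le3mw$, so $k\log_2n=(1+o(1))\nu$. Set $r=1$.

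*Satisfiable formulas.* A satisfying assignment gives one center per block. The expert puts anchors and selectors in their own block's cluster, and each clause in the cluster of a block that satisfies it. The radius is 1.

Each node has a list of at most three possible clusters, which is known without the assignment. Each cluster is on the lists of at most $6\Delta mw/k$ clause copies, and of at most $8\Delta mw/k\le4\Delta n/k$ nodes in all. So we may take $b=4\Delta$.

*Formulas far from satisfiable.* Take any $k$ centers, and suppose $z$ blocks have no selector among them. Keep one selector from every other block. At most $z$ centers are left over.

At least $z(mw/k-1)\ge zmw/(2k)$ anchors are uncovered. The kept selectors extend to a full assignment, so at least $\gamma mw-6\Delta zmw/k$ clause copies are uncovered. Use the first bound if $z\ge\gamma k/(12\Delta)$ and the second otherwise. In both cases, at least $\gamma n/(72\Delta)$ nodes are uncovered.

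*Simulation.* Put $c=\epsilon_0=\gamma/(100\Delta)$ and $k_0=3/c$. Suppose the algorithm exists and reads $N$ demonstrations. Sample their nodes. Two nodes with disjoint lists are certainly in different clusters, and two random nodes have intersecting lists with probability at most $12\Delta/k$. So with probability at least $0.9$, at most $60\Delta Ns^2/k$ pairs within demonstrations are undetermined.

If there are more, reject. Otherwise, try all answers for these pairs, run the algorithm on each within its time limit, and accept if some output covers all but $\epsilon_0n$ nodes. We never accept a formula that is far from satisfiable. We accept a satisfiable one with probability at least $0.4$, which repetition amplifies. The time is $2^{(60\Delta+1)c(1+o(1))\nu}=O(2^{\gamma\nu})$, a contradiction. ∎

We now turn to equal representation. The proof needs two sets of numbers whose power sums of degree at most $s$ differ only in degree one.

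**Lemma 7.** *For every $s\ge2$, there are sets $\Theta_0,\Theta_1$ of $s+1$ real algebraic numbers each such that:*

1. *their sums are $0$ and $1$, respectively;*
2. *their $j$-th power sums are equal and rational for $2\le j\le s$;*
3. *$1\in\Theta_1$, and every other element of $\Theta_0\cup\Theta_1$ has trace zero over $\mathbb Q$.*

*Proof.* For $p=(p_2,\dots,p_s)$, let $F_p$ be the monic polynomial of degree $s$ whose roots have power sums $0,p_2,\dots,p_s$. By Newton's identities, its coefficients are rational polynomials in $p$. Write $p'=p+(1,\dots,1)$. Consider three open conditions.

- Over $\mathbb R$: both $F_p$ and $F_{p'}$ have $s$ distinct real roots. To meet it, take distinct reals with sum zero and multiply them by a large $\Lambda$. After rescaling, passing to $p'$ changes the $j$-th power sum by only $\Lambda^{-j}$.
- Over $\mathbb Q_2$: $F_p$ is Eisenstein. This holds when $F_p=x^s-2$.
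- Over $\mathbb Q_3$: $F_{p'}$ is Eisenstein. This holds when $F_{p'}=x^s-3$.

By weak approximation, $\mathbb Q$ is dense in $\mathbb R\times\mathbb Q_2\times\mathbb Q_3$, so some rational $p$ meets all three conditions. Both polynomials are then irreducible, so their roots have trace zero. Let $\Theta_1$ consist of $1$ and the roots of $F_p$. Let $\Theta_0$ consist of $0$ and the roots of $F_{p'}$. ∎

Equal cluster sizes are the case of $\omega_{EQ}$ in which all nodes share the feature value.

**Theorem 3.** *Fix $s\ge2$. Suppose the expert's clusters satisfy a proportional constraint and have equal sizes. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm that is polynomial in the input size and $1/\epsilon$, and reads at most $n^{1/3}$ demonstrations, finds with probability $1/2$ an $\epsilon$-solution with $k$ clusters whose sizes are within ratio $1-\epsilon$.*

*Proof.* We reduce from exact cover by 3-sets, with universe $[m]$ and family $\mathcal S$. All distances are equal and impose no restriction. Constants may depend on $s$.

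*Construction.* Put $k=(s+1)|\mathcal S|$ and $\Theta=\Theta_0\cup\Theta_1$. Let $1/\kappa$ be an integer that is at least $\max_{\theta\in\Theta}|\theta|$. Use $2m$ colors $(t,+)$ and $(t,-)$, for $t\in[m]$. Let $\pi_0$ be the uniform distribution on colors. Let $v_t$ have entries $\pm\kappa/(2m)$ at $(t,\pm)$ and zero elsewhere. For $S\in\mathcal S$ and $\theta\in\Theta$, define the *profile*
$$\pi_{S,\theta}=\pi_0+\theta v_S,\qquad v_S=\sum_{t\in S}v_t.$$

The constraint has one alternative per profile. It requires each color share to be within $\epsilon$ of a fixed rational $\epsilon/2$-approximation of that profile's entry. Take $\epsilon=(km)^{-C}$ for a large constant $C$. The data set has $n=kw$ nodes, with color counts $w(k\pi_0+\sum_tv_t)$. Here $w$ is a sufficiently large, polynomially bounded multiple of $2m/\kappa$.

*A cover gives an expert.* For each $S$ in the cover, make one cluster with profile $\pi_{S,\theta}$ for every $\theta\in\Theta_1$. For every other $S$, use $\Theta_0$. By Lemma 7(1), these profiles $\pi_1,\dots,\pi_k$ sum to $k\pi_0+\sum_tv_t$.

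The matrix with rows $w\pi_i$ thus has integer row and column sums. By integrality of flows, its entries can be rounded up or down while keeping these sums. Distribute the nodes of each color at random according to the rounded matrix. All clusters have size $w$, and they satisfy the constraint once $w\ge2/\epsilon$.

*Demonstrations can be simulated.* Expand $\sum_i\pi_i^{\otimes j}$ for $j\le s$. The terms with no factor $v_S$, or with at least two, do not depend on the cover, by $|\Theta_0|=|\Theta_1|$ and Lemma 7(2). The terms with one factor depend only on the sum of $v_S$ over the cover, which is $\sum_tv_t$. So these tensors are rational and computable without the cover.

First ignore the rounding. Fix colors for the $s$ positions and a partition of the positions. The probability of seeing these colors, with each part inside one cluster, is $k^{-s}$ times a product of entries of these tensors. Möbius inversion over partitions gives the joint law of the colors and the induced partition.

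Sample from this law, and choose uniformly random nodes of the sampled colors. Conditioned on no repeated node, the real nodes are also uniform given their colors, independently of the partitions. Over $N\le n^{1/3}$ demonstrations, repetitions and rounding cause a total variation error of $O((Ns)^2/n+Nskm/n)$. This is below $0.1$ for large $w$.

*A solution gives a cover.* In a valid output, cluster $i$ has size $(1\pm2\epsilon)w$ and color shares within $3\epsilon$ of some profile $\pi_{S_i,\theta_i}$. In $V$, the count of $(t,+)$ exceeds that of $(t,-)$ by $w\kappa/m$. Summing this difference over the clusters and the uncovered nodes gives
$$\beta_t:=\sum_{i:\,t\in S_i}\theta_i-1=O(\epsilon km).$$
A fixed integer multiple of $\beta_t$ is an algebraic integer in a fixed number field, and all its conjugates are $O(k)$. Taking norms shows that either $\beta_t=0$ or $|\beta_t|\ge k^{-O(1)}$. For large $C$, therefore, $\beta_t=0$.

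Now take traces. By Lemma 7(3), exactly one $i$ has $t\in S_i$ and $\theta_i=1$. So the sets $S_i$ with $\theta_i=1$ form an exact cover. Running the algorithm on simulated demonstrations and checking its output puts exact cover in RP. ∎

**Discussion.** Take $X=V$, polynomially many alternatives, a small constant $\epsilon$, and $b=O(\log n)$. The last condition is automatic once $n\ge2^k$. For $k\ge k_0$, Theorems 1 and 2 then show that efficient algorithms need $\Theta((k/s)^2\log n)$ demonstrations under Gap-ETH. At $s=k$, this is the logarithmic order that Galhotra et al. obtained under a margin. Our guarantee concerns the objective and the constraint, and the output may differ from the expert's partition.

Theorem 3 also separates the two kinds of demonstration computationally. On its instances, $\mathrm{poly}(k,m)$ globally informative demonstrations estimate every cluster's profile and so reveal the cover. Ordinary demonstrations can be simulated without knowing the cover.

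## 6 Summary and Future Work

Random demonstrations without cluster names suffice to match an expert's objective in polynomial time, under group fairness, interpretability and every other proportional constraint. We determined how many are needed, up to the dependence on $\epsilon$, and showed that equal representation cannot be added to the whole class. The results are theoretical, and we report no experiments.

Three questions remain open. The first is the right dependence on $\epsilon$, and whether the additive term $b$ is necessary. The second is whether $\omega_{EQ}$ alone, or with only $\omega_{GF}$ and $\omega_{IC}$, is tractable; Theorem 3 uses a more general proportional constraint. The third is how much unknown sampling bias the method can tolerate.
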